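# Exact Strong Converse Exponents for Two Classes of Composite Correlated Quantum Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Type-I error tends to one in finite-dimensional quantum hypothesis testing against a composite correlated alternative. Fang and Hayashi bounded this exponent from below by the regularized Hoeffding anti-divergence. They proved equality for an i.i.d. null hypothesis under universal-state and differentiability assumptions. We determine the exponent at every rate for an i.i.d. null, or a compact family of such nulls, against any alternative satisfying the Brandão–Plenio axioms. The answer is a min–max over paths of single-copy states, built from regularized sandwiched Rényi divergences of orders in $[1/2,1)$. For a single null state, the anti-divergence is the convex envelope of this exponent, and it can be smaller by an arbitrarily large factor. We also treat two correlated hypotheses that are convex, compact and stable under tensor products. Here the anti-divergence is exact if the null is closed under conditioning and the alternative contains a full-rank state and satisfies the polar assumption. For general correlated nulls, the exponent need not exist. Applications include entanglement detection for arbitrary bipartite states, and adversarial channel discrimination when the alternative channel has a full-rank output.

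## I. Introduction

Asymmetric hypothesis testing concerns the trade-off between rejecting a true null hypothesis (Type-I error) and accepting a false one (Type-II error). For i.i.d. quantum states, the relative entropy is the critical decay rate of the Type-II error [1], [2]. Below this rate, the Type-I error vanishes with an exponent given by the Hoeffding divergence [3]. Above it, the Type-I error tends to one with an exponent given by the Hoeffding anti-divergence [4].

In resource detection and adversarial problems, the hypotheses are sets $\mathscr A_n,\mathscr B_n$ of possibly correlated states on $\mathcal H^{\otimes n}$. Write $\beta(\mathscr B_n,T)=\sup_{\sigma\in\mathscr B_n}\operatorname{Tr}\sigma T$. One minus the optimal Type-I error at rate $r\ge0$ is

$$
p_n(\mathscr A_n;r):=\max_{0\le T\le I}\Big\{\inf_{\theta\in\mathscr A_n}\operatorname{Tr}\theta T:\ \beta(\mathscr B_n,T)\le e^{-nr}\Big\}.\tag{1}
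$$

*a) Stein exponent.* The generalized quantum Stein's lemma identifies the critical rate for an i.i.d. null. It was formulated by Brandão and Plenio [5] and proved by Hayashi and Yamasaki [6] and by Lami [7]. Fang, Fawzi and Fawzi [8] treated two correlated hypotheses under a polar assumption.

*b) Error exponent.* Fang and Hayashi [9] found the exact exponent for convex compact hypotheses that are stable under tensor products. Grinko and Lami [10] proved that, for an i.i.d. null and under the Brandão–Plenio axioms, it is positive below the critical rate.

*c) Strong converse exponent.* For stable hypotheses, Fang and Hayashi showed that $\liminf_n-\frac1n\log p_n(\mathscr A_n;r)$ is at least

$$
H_r^{*,\infty}(\mathscr A\|\mathscr B):=\sup_{0<s<1}s\big(r-D^\infty_{1/(1-s)}(\mathscr A\|\mathscr B)\big),\tag{2}
$$

where $D_\alpha^\infty$ is the regularized sandwiched Rényi divergence. Their matching upper bound builds on [11] and holds on a restricted range of rates. It requires an i.i.d. null, a convex permutation invariant alternative containing a universal state, and differentiability of $D^\infty_\alpha$ in $\alpha$. They ask for an extension beyond these restrictions. Other exact results concern simple correlated hypotheses [12] and classical composite i.i.d. hypotheses [13], [14]. To our knowledge, even the existence of the exponent was open for a general state tested against separable states.

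Our main result, Theorem 9, determines the exponent under the Brandão–Plenio axioms. For a state $\tau$ on one copy of $\mathcal H$ and $s\in[0,1]$, put

$$
G_r(\tau,s):=-\log F(\rho,\tau)+s\big(r-D^\infty_{1/(1+s)}(\tau\|\mathscr B)\big),\tag{3}
$$

where $F$ is the fidelity. Then, for every $r\ge0$,

$$
\lim_{n\to\infty}-\frac1n\log p_n(\rho^{\otimes n};r)=\inf_{(\tau_t,s_t)}\ \max_{0\le t\le1}G_r(\tau_t,s_t).\tag{4}
$$

The infimum is over continuous paths with $s_0=0$ and $s_1=1$. The anti-divergence is the max–min value of the same function (Corollary 14):

$$
H_r^{*,\infty}(\rho\|\mathscr B)=\sup_{0<s<1}\ \min_\tau G_r(\tau,s).\tag{5}
$$

As a function of $r$, (5) is the convex envelope of (4). Example 15 shows that they can differ, so the formula of [9] does not extend unchanged.

Our second result, Theorem 12, allows both hypotheses to be composite and correlated. It proves that (2) is exact for stable convex compact hypotheses when the null is closed under conditioning and the alternative contains a full-rank state and satisfies the polar assumption. No differentiability is needed. Example 16 shows that the limit can fail to exist if the conditioning assumption is dropped.

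To prove (4), we express $p_n$ through splittings of a power of a linear form into two polynomials, each small in a different norm. A path obstructs such a splitting. In the absence of a path, the classical solution of the first Cousin problem produces one. We use Finski's principle [15] that submultiplicative norms on polynomials behave like supremum norms, and a theorem of Li and Yao [16] on smoothing the max-relative entropy.

Sections II and III introduce the notation and the path formula. Section IV reformulates the optimal error. Sections V and VI prove the two theorems, Section VII gives applications, and Section VIII lists open questions. The appendix states the three main external results that we use.

## II. Preliminaries

### A. Notation

The space $\mathcal H$ has dimension $d<\infty$. Its states and linear operators form the sets $\mathscr D$ and $\mathscr L$. Logarithms are natural, sets of states are nonempty, and $x_+=\max\{x,0\}$. We identify a state with the corresponding singleton. For positive operators, $F(A,B)=\|A^{1/2}B^{1/2}\|_1^2$.

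We use Hölder's inequality for Schatten (quasi-)norms with arbitrary positive exponents, and the operator monotonicity of $x^s$ for $0<s\le1$. If $\mathscr A_n$ is convex and compact, the minimax theorem gives

$$
p_n(\mathscr A_n;r)=\min_{\theta\in\mathscr A_n}p_n(\theta;r).\tag{6}
$$

**Assumption 1** (Sequences of sets). We consider the following conditions on a sequence $\mathscr C=\{\mathscr C_n\}$.

- (A1) Each $\mathscr C_n$ is convex and compact.
- (A2) Stability: $\mathscr C_m\otimes\mathscr C_n\subseteq\mathscr C_{m+n}$.
- (A3) For some $\kappa\in(0,1]$, each $\mathscr C_n$ contains a state $\omega_n\ge\kappa^nI$.
- (A4) Each $\mathscr C_n$ is closed under permutations of the systems.
- (A5) Tracing out one system maps $\mathscr C_{n+1}$ into $\mathscr C_n$.

Given (A2), condition (A3) says that $\mathscr C_1$ contains a full-rank state. Thus (A1)–(A5) are the Brandão–Plenio axioms. The symbols $\kappa$, $\omega_n$ and $c:=\log(1/\kappa)$ always refer to $\mathscr B$.

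### B. Quantum divergences

The sandwiched Rényi divergence $D_\alpha$ [17] is given by

$$
\begin{aligned}
e^{-sD_{1/(1+s)}(\tau\|\sigma)}&=\|\tau^{1/2}\sigma^{s/2}\|^2_{2/(1+s)},&&0<s\le1,\\
e^{sD_{1/(1-s)}(\rho\|\sigma)}&=\|\sigma^{-s/2}\rho^{1/2}\|^2_{2/(1-s)},&&0<s<1.
\end{aligned}\tag{7}
$$

The second expression is infinite unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. At $\alpha=1$ we use the relative entropy $D$.

The divergence between two sets is the infimum over pairs of their elements. We put $D_\alpha^\infty(\mathscr A\|\mathscr B)=\lim_n\frac1nD_\alpha(\mathscr A_n\|\mathscr B_n)$, and write $D_\alpha^\infty(\tau\|\mathscr B)$ when $\mathscr A_n=\{\tau^{\otimes n}\}$. For stable sequences this limit is an infimum over $n$, by Fekete's lemma. Under (A1) and (A3), mixing with $\omega_n$ shows that the infimum over $\mathscr B_n$ may be restricted to full-rank states.

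## III. Mountain-pass anti-divergence for sets of states

In this section $\mathscr B$ satisfies (A1)–(A5). Put $\Phi(\tau,s):=sD^\infty_{1/(1+s)}(\tau\|\mathscr B)$, so that

$$
G_r(\tau,s)=-\log F(\rho,\tau)+sr-\Phi(\tau,s).
$$

**Definition 2** (Mountain-pass anti-divergence). For $\rho\in\mathscr D$ and $r\ge0$, let

$$
M_r(\rho\|\mathscr B):=\inf\ \sup_{0\le t\le1}G_r(\tau_t,s_t),
$$

where the infimum is over continuous paths $(\tau_t,s_t)$ in $\mathscr D\times[0,1]$ with $s_0=0$ and $s_1=1$.

The name is borrowed from critical point theory. Since $G_r(\tau,0)\ge0$ and $G_r(\rho,s)\le r$, we have $0\le M_r\le r$.

For a full-rank $\sigma\in\mathscr B_n$ and $W=(\tau^{1/2})^{\otimes n}$, define

$$
\phi_\sigma(\tau,s):=-\frac2n\log\|W\sigma^{s/2}\|_{2/(1+s)}.
$$

Then $\Phi=\inf_{n,\sigma}\phi_\sigma$. Replacing $\sigma$ by a tensor power leaves $\phi_\sigma$ unchanged.

**Lemma 3** (Dependence on the order). *The functions $\phi_\sigma(\tau,\cdot)$ and $\Phi(\tau,\cdot)$ vanish at zero and are concave and nondecreasing on $[0,1]$. Moreover, $\Phi(\tau,\cdot)$ is $c$-Lipschitz.*

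*Proof.* The value at zero follows from $\|W\|_2=1$. For $u=(s+t)/2$, Hölder's inequality gives

$$
\|W\sigma^{u/2}\|^2_{2/(1+u)}=\|W\sigma^uW\|_{1/(1+u)}\le\|W\sigma^{s/2}\|_{2/(1+s)}\|W\sigma^{t/2}\|_{2/(1+t)}.
$$

Thus the continuous function $\phi_\sigma(\tau,\cdot)$ is concave. It is nondecreasing by Hölder's inequality and the identity $\|\sigma^{(t-s)/2}\|_{2/(t-s)}=1$ for $t>s$. These properties pass to the infimum. Finally, taking $\sigma=\omega_1$ gives $\Phi(\tau,s)\le sc$, so all slopes of $\Phi(\tau,\cdot)$ lie in $[0,c]$. ∎

## IV. Optimal Type-I error probability

### A. A splitting problem

In this subsection $\mathscr B$ need only satisfy (A1) and (A3). For an operator $X$ on $\mathcal H^{\otimes n}$, define

$$
\begin{aligned}
N_0(X)&:=\|X\|_2,\\
N_1(X)&:=\min\{\lambda\ge0:\ XX^\dagger\le\lambda^2e^{nr}\sigma\text{ for some }\sigma\in\mathscr B_n\},\\
N_2(X)&:=\max\{N_0(X),N_1(X)\}.
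\end{aligned}
$$

For $n=0$, all three are the modulus. A superscript $(r)$ indicates the rate when needed. The unit ball of $N_1$ is convex because $X\mapsto XX^\dagger$ is operator convex, and

$$
e^{-nr/2}N_0(X)\le N_1(X)\le e^{n(c-r)/2}N_0(X).\tag{8}
$$

Hence all three are norms. The next lemma is a variant of the Datta–Renner smoothing lemma [18]; see also [19, Lemma 6].

**Lemma 4** (Splitting). *Let $\theta$ be a state on $\mathcal H^{\otimes n}$ and $p=p_n(\theta;r)$. Every splitting $\theta^{1/2}=X_0+X_1$ satisfies $\sqrt p\le N_0(X_0)+N_1(X_1)$. Some splitting satisfies $N_0(X_0)\le\sqrt p$ and $N_1(X_1)\le\sqrt p$.*

*Proof.* For a feasible test $T$,

$$
\sqrt{\operatorname{Tr}\theta T}\le\|T^{1/2}X_0\|_2+\|T^{1/2}X_1\|_2\le N_0(X_0)+N_1(X_1).
$$

For the second claim, let $S$ range over the closed convex cone generated by $\mathscr B_n$. The minimax theorem gives

$$
p=\max_{0\le T\le I}\inf_S\big\{\operatorname{Tr}T(\theta-S)+e^{-nr}\operatorname{Tr}S\big\}
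=\min_S\big\{\operatorname{Tr}(\theta-S)_++e^{-nr}\operatorname{Tr}S\big\}.
$$

Let $S_1$ be a minimizer, $S_0=(\theta-S_1)_+$, and $Q=S_0+S_1\ge\theta$. Put $X_i=S_iQ^{-1}\theta^{1/2}$, with the inverse taken on the support. Then $X_0+X_1=\theta^{1/2}$ and $X_iX_i^\dagger\le S_iQ^{-1}S_i\le S_i$. The claim follows from $\operatorname{Tr}S_0\le p$ and $\operatorname{Tr}S_1\le pe^{nr}$. ∎

Write $E_\theta(x):=-\frac1n\log p_n(\theta;x)$. Rescaling tests shows that this nondecreasing function is 1-Lipschitz. Also $E_\theta(0)=0$, and $E_\theta(x)\ge x-c$ because $\theta\le e^{nc}\omega_n$.

**Lemma 5** (Legendre relation). *Let $J=\lceil nc\rceil$, $\Gamma_n=\{0,\frac1n,\dots,\frac Jn\}$ and $\varepsilon_n=\frac1n\log\big(9(J+2)^3\big)$. For every state $\theta$ on $\mathcal H^{\otimes n}$ and $0<s<1$,*

$$
\sup_{x\ge0}\{sx-E_\theta(x)\}\le\frac snD_{1/(1-s)}(\theta\|\mathscr B_n)\le\max_{x\in\Gamma_n}\{sx-E_\theta(x)\}+\varepsilon_n.
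$$

*Proof.* Data processing gives the standard bound

$$
\operatorname{Tr}\theta T\le e^{sD_{1/(1-s)}(\theta\|\sigma)}(\operatorname{Tr}\sigma T)^s,\tag{9}
$$

which proves the first inequality.

For the second, we use the telescoping argument of real interpolation theory. Put $q_j=p_n(\theta;j/n)$, a nonincreasing sequence. By Lemma 4, there are splittings $\theta^{1/2}=U_j+V_j$ with $\|U_j\|_2^2\le q_j$ and $N_1^{(0)}(V_j)^2\le e^jq_j$. Since $q_0=1$, we may take $V_0=0$.

Let $Y_j=V_{j+1}-V_j=U_j-U_{j+1}$ for $j<J$, and let $Y_J=U_J$. Using (8) when $j=J$, we get

$$
\sum_{j=0}^JY_j=\theta^{1/2},\qquad\|Y_j\|_2^2\le4q_j,\qquad N_1^{(0)}(Y_j)^2\le9e^jq_j.
$$

Let $\sigma\in\mathscr B_n$ be the average of $\omega_n$ and the $J+1$ states witnessing the last bounds. Then $A_j:=Y_jY_j^\dagger\le9(J+2)e^jq_j\sigma$. Operator monotonicity gives

$$
\|\sigma^{-s/2}Y_j\|^2_{2/(1-s)}\le\|\sigma^{-s/2}A_j^{s/2}\|_\infty^2\,(\operatorname{Tr}A_j)^{1-s}\le9(J+2)e^{sj}q_j.
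$$

By the triangle inequality and (7), $e^{sD_{1/(1-s)}(\theta\|\sigma)}\le9(J+2)^3\max_je^{sj}q_j$. ∎

### B. Reduction to single-copy operators

Now let $\mathscr B$ satisfy (A1)–(A5). Each $N_i$ is submultiplicative under tensor products and invariant under permutations of the systems. It does not increase under right multiplication by a contraction.

For $Y\in\mathscr L$, let $\iota_YX:=\operatorname{Tr}_n[X(I\otimes Y)]$, where the trace is over the last system. If $X=\sum_{a,b}X_{ab}\otimes|a\rangle\langle b|$, then $\iota_YX=\sum_{a,b}Y_{ba}X_{ab}$. The Cauchy–Schwarz inequality gives $(\iota_YX)(\iota_YX)^\dagger\le\|Y\|_2^2\operatorname{Tr}_n[XX^\dagger]$. By (A5),

$$
N_i(\iota_YX)\le e^{r/2}\|Y\|_2\,N_i(X).\tag{10}
$$

Associate with $X$ the homogeneous polynomial $X[Z]:=\operatorname{Tr}[XZ^{\otimes n}]$ on $\mathscr L$. For $i=0,1,2$, define

$$
h_i(Z):=\sup\big\{|X[Z]|^{1/n}:\ n\ge1,\ N_i(X)\le1\big\}.
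$$

Then $h_i(\lambda Z)=|\lambda|h_i(Z)$ and $h_2\le\min\{h_0,h_1\}$. By (8), $e^{-c/2}\|Z\|_2\le h_i(Z)\le e^{r/2}\|Z\|_2$. Moreover,

$$
|X[Z]|\le N_i(X)h_i(Z)^n,\qquad h_i(CZ)\le h_i(Z)\quad\text{if }\|C\|_\infty\le1,\tag{11}
$$

where the second bound follows from $X[CZ]=(XC^{\otimes n})[Z]$.

**Lemma 6** (Rényi expressions). *If $\|Z\|_2=1$ and $\tau=Z^\dagger Z$, then*

$$
h_0(Z)=1,\qquad2\log h_1(Z)=r-\Phi(\tau,1),\qquad2\log h_2(Z)=\min_{0\le s\le1}\{sr-\Phi(\tau,s)\}.
$$

*Proof.* By polar decomposition and (11), we may take $Z=\tau^{1/2}$. Write $X=A^{1/2}V$ with $A=XX^\dagger$, and optimize over the unitary $V$. This gives

$$
h_i(Z)^2=\sup_{n,\,A\ge0}F(\tau^{\otimes n},A)^{1/n}.
$$

The constraint is $\operatorname{Tr}A\le1$ for $i=0$, and $A\le e^{nr}\sigma$ with $\sigma\in\mathscr B_n$ for $i=1$. Both constraints apply for $i=2$. The first two formulas follow.

Under both constraints, with $W=(\tau^{1/2})^{\otimes n}$ and $0<s\le1$,

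$$
\|WA^{1/2}\|_1^2\le\|WA^{s/2}\|^2_{2/(1+s)}\le e^{nrs}\|W\sigma^{s/2}\|^2_{2/(1+s)}\le e^{n(sr-\Phi(\tau,s))}.
$$

The first step is Hölder's inequality with $\operatorname{Tr}A\le1$. The case $s=0$ is $h_2\le h_0$. This proves "$\le$" in the third formula.

For "$\ge$", fix an integer $J\ge1$. For $j=1,\dots,J$, choose a full-rank alternative $\sigma_j$ with $\phi_{\sigma_j}(\tau,j/J)\le\Phi(\tau,j/J)+1/J$. By taking tensor powers, we may assume that all of them lie in one $\mathscr B_m$ with $m\ge J\log J$. Their average $\sigma$ dominates each $\sigma_j/J$. For $(j-1)/J\le s\le j/J$, Lemma 3 and operator monotonicity give

$$
\phi_\sigma(\tau,s)\le\phi_\sigma(\tau,j/J)\le\Phi(\tau,j/J)+\frac2J\le\Phi(\tau,s)+\frac{c+2}J.
$$

Apply Lemma 17 to $\tau^{\otimes m}$ and $\sigma$ at rate $mr$. Since $\sigma^{\otimes k}\in\mathscr B_{mk}$, it yields

$$
2\log h_2(Z)\ge\min_s\{sr-\phi_\sigma(\tau,s)\}\ge\min_s\{sr-\Phi(\tau,s)\}-\frac{c+2}J.
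$$

Let $J\to\infty$. ∎

**Lemma 7** (Continuity). *For states with $F(\tau,\tau')>0$ and $s\in[0,1]$,*

$$
|\Phi(\tau,s)-\Phi(\tau',s)|\le4s\,\kappa^{-1/2}\sqrt{-\log F(\tau,\tau')}.
$$

*Consequently $\Phi$ and the $h_i$ are continuous, and $G_r$ is continuous with values in $(-\infty,\infty]$.*

*Proof.* Choose $Z,Z'$ with $Z^\dagger Z=\tau$, $Z'^\dagger Z'=\tau'$ and $\operatorname{Tr}Z^\dagger Z'=\sqrt{F(\tau,\tau')}$. Then $\delta:=\|Z-Z'\|_2$ satisfies $\delta^2=2-2\sqrt F\le-\log F$.

Rotating the plane of $Z$ and $Z'$ gives a Hilbert–Schmidt unitary $g$ on $\mathscr L$ with $g(Z)=Z'$. The map $g-\mathrm{id}$ has rank at most two and norm $\delta$. Define the transpose $g^t$ by $\operatorname{Tr}[g^t(X)Y]=\operatorname{Tr}[Xg(Y)]$. It is also unitary, and a singular value decomposition gives

$$
g^t(X)=X+\sum_{k=1}^2\operatorname{Tr}[XY_k]\,W_k,\qquad\|Y_k\|_2\|W_k\|_2\le\delta.
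$$

Applied to the last of $n$ tensor factors, $g^t$ sends $X$ to $X+\sum_k\iota_{Y_k}X\otimes W_k$. This preserves $N_0$. By (8) and (10), it multiplies $N_1$ by at most $1+2\delta/\sqrt\kappa\le e^{\eta/2}$, where $\eta=4\delta/\sqrt\kappa$. By (A4), the same holds for each factor.

Thus $X'=(g^t)^{\otimes n}(X)$ satisfies $X'[Z]=X[Z']$ and $N_2^{(r+\eta)}(X')\le N_2^{(r)}(X)$. It follows that $h_2^{(r)}(Z')\le h_2^{(r+\eta)}(Z)$. By Lemma 6, for every $r\ge0$,

$$
\min_u\{ur-\Phi(\tau',u)\}\le s(r+\eta)-\Phi(\tau,s).
$$

Take $r\in[0,c]$ to be a supergradient of $\Phi(\tau',\cdot)$ at $s$. The left side is then $sr-\Phi(\tau',s)$, so $\Phi(\tau,s)\le\Phi(\tau',s)+s\eta$. Exchanging the states proves the bound. The continuity claims follow from Lemmas 3 and 6. ∎

Fix $\rho$, and put $\ell(Z)=\operatorname{Tr}[\rho^{1/2}Z]$ and $\Pi=\{Z\in\mathscr L:\ell(Z)=1\}$. For $R>0$, an *$R$-path* is a continuous map $\zeta:[0,1]\to\Pi$ such that

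$$
h_0(\zeta_0)<R,\qquad h_1(\zeta_1)<R,\qquad h_2(\zeta_t)<R\quad\text{for all }t.
$$

**Lemma 8** (Lifting paths). *An $R$-path exists if and only if $M_r(\rho\|\mathscr B)<2\log R$.*

*Proof.* Given an $R$-path, put $\tau_t=\zeta_t^\dagger\zeta_t/\|\zeta_t\|_2^2$. Then $1=|\ell(\zeta_t)|^2\le\|\zeta_t\|_2^2F(\rho,\tau_t)$. Consider the relatively open set

$$
O=\{(t,s)\in[0,1]^2:\ G_r(\tau_t,s)<2\log R\}.
$$

By Lemma 6, it contains $(0,0)$ and $(1,1)$, and its fibre over each $t$ is nonempty. By Lemma 3, each fibre is an interval. A partition of $O$ into two nonempty open sets would therefore project to such a partition of $[0,1]$. Hence $O$ is connected and, being open, path connected. A path in $O$ from $(0,0)$ to $(1,1)$ shows that $M_r<2\log R$.

Conversely, take a path in Definition 2 with $\sup_tG_r(\tau_t,s_t)<2\log R$. Then $F(\rho,\tau_t)$ is bounded away from zero. For $\varepsilon>0$, set

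$$
A_t=\tau_t^{1/2}\rho^{1/2},\qquad C_t=(A_t^\dagger A_t+\varepsilon^2I)^{-1/2}A_t^\dagger.
$$

The contractions $C_t$ depend continuously on $t$. Since $x^2/\sqrt{x^2+\varepsilon^2}\ge x-\varepsilon$ for $x\ge0$,

$$
a_t:=\ell(C_t\tau_t^{1/2})=\operatorname{Tr}C_tA_t\ge\sqrt{F(\rho,\tau_t)}-d\varepsilon.
$$

For small $\varepsilon$, the path $\zeta_t=C_t\tau_t^{1/2}/a_t$ lies in $\Pi$ and satisfies $h_i(\zeta_t)\le h_i(\tau_t^{1/2})/a_t$ by (11). By Lemma 6, it is an $R$-path once $\varepsilon$ is small enough. ∎

## V. Strong converse exponent for composite correlated alternatives

**Theorem 9** (Strong converse exponent under the Brandão–Plenio axioms). *Let $\mathcal H$ be finite-dimensional and let $\mathscr B$ satisfy (A1)–(A5). Let $K\subseteq\mathscr D$ be compact and $\mathscr A_n=\{\rho^{\otimes n}:\rho\in K\}$. For every $r\ge0$, the following limit exists and*

$$
\lim_{n\to\infty}-\frac1n\log p_n(\mathscr A_n;r)=\sup_{\rho\in K}M_r(\rho\|\mathscr B).
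$$

### A. Proof of the lower bound

We first bound each norm by the values of the associated polynomial. This is an instance of Finski's theorem [15], for which we give a short Banach algebra proof.

**Lemma 10.** *For $i\in\{0,1\}$ and $\varepsilon>0$, there is a constant $C$ such that, for all $n$ and all permutation invariant operators $X$ on $\mathcal H^{\otimes n}$,*

$$
N_i(X)\le C(1+\varepsilon)^n\max_{h_i(Z)\le1}|X[Z]|.
$$

*Proof.* The map $X\mapsto X[\cdot]$ identifies permutation invariant operators with homogeneous polynomials of degree $n$ on $\mathscr L$. Multiplication of polynomials corresponds to the tensor product averaged over permutations. Thus $N_i$ is submultiplicative on homogeneous polynomials.

The $\ell^1$ direct sum of these normed spaces over $n\ge0$ is a commutative unital Banach algebra. Each of its characters acts on polynomials as evaluation at some $Z\in\mathscr L$. Characters have norm one, so $h_i(Z)\le1$. Hence the open set $\{h_i<1+\varepsilon\}$ contains the joint spectrum of the $d^2$ coordinate functions. Lemma 19 and homogeneity give the claim. ∎

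Since $p_n(\mathscr A_n;r)\le p_n(\rho^{\otimes n};r)$ for $\rho\in K$, it suffices to treat one $\rho$. Put

$$
R=e^{M_r(\rho\|\mathscr B)/2},\qquad\Omega_i=\{Z\in\mathscr L:h_i(Z)<R\}.
$$

These are bounded open neighborhoods of zero, and $\Omega_0\cup\Omega_1\subseteq\Omega_2$. The function $h_2$ is continuous and is a supremum of the plurisubharmonic functions $|X[\cdot]|^{1/n}$. It is therefore plurisubharmonic. Thus $1/(R-h_2)$ is a plurisubharmonic exhaustion function on $\Omega_2$.

By Lemma 8, there is no $R$-path. The components of $\Omega_2\cap\Pi$ are open in $\Pi$ and path connected, so none meets both $\Omega_0$ and $\Omega_1$. Let $\Sigma_0$ be the union of those meeting $\Omega_0$, and let $\Sigma_1$ be the union of the others. These sets, possibly empty, are disjoint and relatively closed in $\Omega_2$. They satisfy

$$
\Sigma_1\cap\Omega_0=\Sigma_0\cap\Omega_1=\varnothing.
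$$

Choose $\chi\in C^\infty(\Omega_2)$ equal to zero near $\Sigma_0$ and to one near $\Sigma_1$. The form $\bar\partial\chi/(1-\ell)$, extended by zero on $\Pi$, is smooth and $\bar\partial$-closed on $\Omega_2$. By Lemma 18, it equals $\bar\partial u$ for a smooth function $u$. Define

$$
f_0=\frac{\chi}{1-\ell}-u,\qquad f_1=\frac{1-\chi}{1-\ell}+u.
$$

Then $f_0$ is holomorphic on $\Omega_2\setminus\Sigma_1\supseteq\Omega_0$, and $f_1$ is holomorphic on $\Omega_2\setminus\Sigma_0\supseteq\Omega_1$.

Write the degree-$n$ Taylor term of $f_i$ at zero as $X_{i,n}[\cdot]$, with $X_{i,n}$ permutation invariant. Near zero, $f_0+f_1=\sum_n\ell^n$. Therefore

$$
X_{0,n}+X_{1,n}=(\rho^{1/2})^{\otimes n}.
$$

For $0<R'<R$, the function $f_i$ is bounded on the compact set $\{h_i\le R'\}$. Cauchy's estimate for $\lambda\mapsto f_i(\lambda Z)$ gives $|X_{i,n}[Z]|\le C'(R')^{-n}$ whenever $h_i(Z)\le1$. Lemmas 10 and 4 now yield

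$$
p_n(\rho^{\otimes n};r)\le C''\Big(\frac{1+\varepsilon}{R'}\Big)^{2n},
$$

with $C''$ independent of $n$. Letting $n\to\infty$, and then $\varepsilon\downarrow0$ and $R'\uparrow R$, gives

$$
\liminf_{n\to\infty}-\frac1n\log p_n(\rho^{\otimes n};r)\ge M_r(\rho\|\mathscr B).
$$

### B. Proof of the upper bound

Fix $R$ with $2\log R>\sup_{\rho\in K}M_r(\rho\|\mathscr B)$, and let $\rho\in K$. Lemma 8 gives an $R$-path $\zeta$. Since the defining conditions are open, we may take it piecewise linear. Let $L$ bound its Hilbert–Schmidt length.

Put $p=p_n(\rho^{\otimes n};r)$. Average the splitting of Lemma 4 over permutations. This gives permutation invariant $X_0,X_1$ with

$$
X_0+X_1=(\rho^{1/2})^{\otimes n},\qquad N_0(X_0)\le\sqrt p,\qquad N_1(X_1)\le\sqrt p.
$$

If $\ell(Y)=0$, then $\iota_Y(\rho^{1/2})^{\otimes n}=0$, so $\iota_YX_0=-\iota_YX_1$. This one operator is thus controlled in both norms. By (10),

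$$
N_2(\iota_YX_0)\le e^{r/2}\|Y\|_2\sqrt p.\tag{12}
$$

The tangent vectors $\dot\zeta_t$ satisfy $\ell(\dot\zeta_t)=0$, and permutation invariance gives $\frac d{dt}X_0[\zeta_t]=n(\iota_{\dot\zeta_t}X_0)[\zeta_t]$. Since $X_0[\zeta_1]+X_1[\zeta_1]=\ell(\zeta_1)^n=1$, equations (11) and (12) imply

$$
1=X_0[\zeta_0]+X_1[\zeta_1]+n\int_0^1(\iota_{\dot\zeta_t}X_0)[\zeta_t]\,dt\le\sqrt p\,\big(2R^n+nLe^{r/2}R^{n-1}\big).
$$

Consequently,

$$
p_n(\rho^{\otimes n};r)\ge\frac{R^{-2n}}{(2+nLe^{r/2}/R)^2}.\tag{13}
$$

For $\rho'$ sufficiently close to $\rho$, the map $t\mapsto\zeta_t/\operatorname{Tr}[\rho'^{1/2}\zeta_t]$ is a piecewise smooth $R$-path for $\rho'$ of length at most $L+1$. By compactness, (13) therefore holds with one constant $L$ for all $\rho\in K$.

Passing to the convex hull of $\mathscr A_n$ does not change (1). By (6), $p_n(\mathscr A_n;r)=p_n(\theta;r)$ for some $\theta$ in that hull. The permutation invariant Hermitian operators form a real space of dimension less than $(n+1)^{d^2}$. By Carathéodory's theorem, $\theta\ge(n+1)^{-d^2}\rho^{\otimes n}$ for some $\rho\in K$. Hence (13) gives

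$$
\limsup_{n\to\infty}-\frac1n\log p_n(\mathscr A_n;r)\le2\log R.
$$

Taking the infimum over $R$ completes the proof of Theorem 9. ∎

## VI. Strong converse exponent for two composite correlated hypotheses

**Assumption 11** (Conditioning and the polar assumption). For all $m,n\ge1$:

- (A6) For $\theta\in\mathscr C_{m+n}$, the marginal on the first $m$ systems lies in $\mathscr C_m$. For every test $T$ on those systems, $\operatorname{Tr}_{1\dots m}[(T\otimes I)\theta]$ is a nonnegative multiple of a state in $\mathscr C_n$.
- (A7) All tests $T,T'$ satisfy $\beta(\mathscr C_{m+n},T\otimes T')\le\beta(\mathscr C_m,T)\,\beta(\mathscr C_n,T')$.

Condition (A7) is the polar assumption of [8]. Condition (A6) is a form of the compatibility condition of Brandão, Harrow, Lee and Peres [20], and it implies (A7).

**Theorem 12** (Strong converse exponent for correlated nulls). *Let $\mathcal H$ be finite-dimensional. Suppose that $\mathscr A$ satisfies (A1), (A2) and (A6), and that $\mathscr B$ satisfies (A1)–(A3) and (A7). For every $r\ge0$,*

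$$
\lim_{n\to\infty}-\frac1n\log p_n(\mathscr A_n;r)=H_r^{*,\infty}(\mathscr A\|\mathscr B).
$$

*Proof.* Write $H$ for the right side. The lower bound is that of [9] and follows from (9).

For the upper bound, fix $m$. Each $\theta\in\mathscr A_m$ satisfies

$$
\frac smD_{1/(1-s)}(\theta\|\mathscr B_m)\ge sD^\infty_{1/(1-s)}(\mathscr A\|\mathscr B)\ge sr-H.
$$

By Lemma 5, and continuity at $s=0,1$,

$$
\max_{0\le s\le1}\ \min_{x\in\Gamma_m}\{E_\theta(x)+s(r-x)\}\le H+\varepsilon_m.
$$

The minimax theorem gives a distribution $\nu_\theta$ on $\Gamma_m\subseteq[0,c+1]$ such that, for $x\sim\nu_\theta$,

$$
\mathbb E\,E_\theta(x)+(r-\mathbb E x)_+\le H+\varepsilon_m.\tag{14}
$$

Now let $\Theta\in\mathscr A_n$, and divide the first $km$ systems into $k=\lfloor n/m\rfloor$ blocks. We choose tests $T_1,\dots,T_k$ recursively. Let $\theta_j$ be the state of block $j$ conditioned on acceptance by $T_1,\dots,T_{j-1}$. It lies in $\mathscr A_m$ by (A6). Draw $x_j\sim\nu_{\theta_j}$, and let $T_j$ be optimal for $p_m(\theta_j;x_j)$. Its conditional acceptance probability is $e^{-mE_{\theta_j}(x_j)}>0$, so the recursion is well defined.

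The martingale differences $x_j-\mathbb E[x_j\mid x_1,\dots,x_{j-1}]$ are orthogonal and bounded by $c+1$. Together with (14), this gives

$$
\mathbb E\Big[\sum_jE_{\theta_j}(x_j)+\Big(kr-\sum_jx_j\Big)_+\Big]\le k(H+\varepsilon_m)+(c+1)\sqrt k.
$$

Fix an outcome for which the bracket is at most the right side, and set

$$
T=e^{-(nr-m\sum_jx_j)_+}\;T_1\otimes\cdots\otimes T_k\otimes I.
$$

By (A7), $\beta(\mathscr B_n,T)\le e^{-nr}$. Multiplying the conditional acceptance probabilities gives

$$
-\log\operatorname{Tr}\Theta T\le mk(H+\varepsilon_m)+m(c+1)\sqrt k+mr.
$$

This bound is uniform in $\Theta$. By (6), $\limsup_n-\frac1n\log p_n(\mathscr A_n;r)\le H+\varepsilon_m$. Let $m\to\infty$. ∎

## VII. Applications

### A. Relation to the Hoeffding anti-divergence

The convex envelope of a function on $[0,\infty)$ is the supremum of its affine minorants. The second claim below is of Gärtner–Ellis type, as in [9], [11], [12].

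**Proposition 13.** *Let $\mathscr A_n=\{\theta_n\}$ be singletons, and let $\mathscr B$ satisfy (A1) and (A3). Suppose that $\Psi(s):=sD^\infty_{1/(1-s)}(\mathscr A\|\mathscr B)$ exists for $0<s<1$. Then every subsequential limit $E$ of the functions $E_{\theta_n}$ satisfies*

$$
\Psi(s)=\max_{x\ge0}\{sx-E(x)\},\tag{15}
$$

*and its convex envelope is $r\mapsto H_r^{*,\infty}(\mathscr A\|\mathscr B)$. If $\Psi$ is differentiable, then $E_{\theta_n}(r)\to H_r^{*,\infty}(\mathscr A\|\mathscr B)$ for every $r\ge0$.*

*Proof.* By the Arzelà–Ascoli theorem, every subsequence of $E_{\theta_n}$ has a locally uniformly convergent subsequence. Passing to the limit in Lemma 5 gives (15).

We have $\max\{0,x-c\}\le E(x)\le x$. Hence affine minorants of $E$ have slope at most one, and those of negative slope are dominated by zero. Minorants of slope zero or one are limits of their convex combinations with $x-c$ or $0$, respectively. Thus slopes in $(0,1)$ suffice, and the envelope is (2).

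Suppose that $\Psi$ is differentiable. The maximizer in (15) must be $x_s=\Psi'(s)$, and $E(x_s)=sx_s-\Psi(s)\le H^{*,\infty}_{x_s}$. Since $\Psi$ is convex, $x_s$ is continuous and nondecreasing, so its values form an interval.

If $r$ lies below this interval, then $E(r)\le E(x_s)\le sx_s\to0$ as $s\downarrow0$. If $r$ lies above it, then

$$
E(r)\le E(x_s)+r-x_s\le H_r^{*,\infty}+(1-s)r,
$$

and we let $s\uparrow1$. Thus every subsequential limit equals $H_r^{*,\infty}$. ∎

This contains the upper bound of [9]. A universal state dominates the maximally mixed state up to a polynomial factor, which gives (A3). Taking closures then gives (A1), without changing the errors or the divergences. Neither permutation invariance nor a restriction on $r$ is needed.

**Corollary 14.** *Let $\mathscr B$ satisfy (A1)–(A5). Then $r\mapsto H_r^{*,\infty}(\rho\|\mathscr B)$ is the convex envelope of $r\mapsto M_r(\rho\|\mathscr B)$. For $0<s<1$,*

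$$
sD^\infty_{1/(1-s)}(\rho\|\mathscr B)=\max_{\tau\in\mathscr D}\big\{sD^\infty_{1/(1+s)}(\tau\|\mathscr B)+\log F(\rho,\tau)\big\}.\tag{16}
$$

*In particular, (5) holds.*

*Proof.* The first claim follows from Theorem 9 and Proposition 13. Denote the two sides of (16) by $\Psi(s)$ and $\widetilde\Psi(s)$. For full-rank $\sigma\in\mathscr B_n$, Hölder's inequality in (7) gives the known bound [21]

$$
\log F(\rho,\tau)+\phi_\sigma(\tau,s)\le\frac snD_{1/(1-s)}(\rho^{\otimes n}\|\sigma).
$$

Hence $\widetilde\Psi\le\Psi$. Conversely, every path in Definition 2 crosses the level $s$, so $M_x\ge sx-\widetilde\Psi(s)$ for all $x\ge0$. By (15), $\Psi\le\widetilde\Psi$. ∎

### B. Counterexamples

**Example 15** (The anti-divergence is not tight). Let $\mathcal H=\mathbb C^3$, with basis $|0\rangle,|1\rangle,|2\rangle$, and let $b\ge1$. Put

$$
\rho=\operatorname{diag}(\tfrac12,\tfrac12,0),\qquad P_1=\operatorname{diag}(1,1,0),\qquad P_2=\operatorname{diag}(1,0,0).
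$$

Let $\mathscr B_n$ consist of the states all of whose $k$-system marginals $\sigma'$, for $1\le k\le n$, satisfy

$$
\operatorname{Tr}\sigma'P_1^{\otimes k}\le e^{-3bk},\qquad\operatorname{Tr}\sigma'P_2^{\otimes k}\le e^{-4bk}.
$$

Then $\mathscr B$ satisfies (A1)–(A5), and there is $\delta\in(0,b]$ such that

$$
M_r(\rho\|\mathscr B)=r-3b,\qquad H_r^{*,\infty}(\rho\|\mathscr B)\le\frac{\log2}b\,(r-3b)\qquad(3b\le r\le3b+\delta).
$$

*Proof.* The constraints are closed and linear. They are preserved by tensor products, permutations and partial traces. The state $\operatorname{diag}(\varepsilon,\varepsilon,1-2\varepsilon)$ satisfies them for small $\varepsilon$. This proves (A1)–(A5).

By Theorem 9, the tests $P_1^{\otimes n}$ and $P_2^{\otimes n}$ give $M_{3b}=0$ and $M_{4b}\le\log2$. The bound on the convex envelope follows. The 1-Lipschitz property gives $M_r\le r-3b$ for $r\ge3b$.

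For the reverse inequality, put

$$
\sigma_1=\operatorname{diag}(\tfrac12e^{-3b},\tfrac12e^{-3b},1-e^{-3b}),\qquad\sigma_2=\operatorname{diag}(e^{-4b},1-e^{-4b},0).
$$

The entrywise minimum of $\sigma_1^{\otimes n}$ and $\sigma_2^{\otimes n}$ satisfies both families of constraints. Placing its missing mass on $|2\cdots2\rangle$ gives a state in $\mathscr B_n$.

Split the diagonal of a feasible test as $T_1+T_2$, according to which tensor power attains the minimum. Then $\operatorname{Tr}\sigma_i^{\otimes n}T_i\le e^{-nr}$. Since $\rho\le e^{3b}\sigma_1$, we have $\operatorname{Tr}\rho^{\otimes n}T_1\le e^{-n(r-3b)}$. Also,

$$
D(\rho\|\sigma_2)=2b-\log2-\tfrac12\log(1-e^{-4b})<3b.
$$

Thus (9), with small $s$, gives $\delta\in(0,b]$ such that $\operatorname{Tr}\rho^{\otimes n}T_2\le e^{-n\delta}$ for all $r\ge3b$. Hence $M_r\ge\min\{r-3b,\delta\}$. ∎

Taking $b$ large makes the ratio of the two exponents arbitrarily large. By Proposition 13, $D_\alpha^\infty(\rho\|\mathscr B)$ fails to be differentiable at some $\alpha>1$ in this example.

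**Example 16** (The limit need not exist for a correlated null). On a qubit, let $\sigma=\operatorname{diag}(\frac{63}{64},\frac1{64})$, $\mathscr B_n=\{\sigma^{\otimes n}\}$ and $r=\log4$. Put $m_1=1$, $m_{j+1}=m_j^2+1$, and

$$
\theta_m=(1-2^{-m})|0\rangle\langle0|^{\otimes m}+2^{-m}|1\rangle\langle1|^{\otimes m}.
$$

Let $\mathscr A_n$ be the convex hull of all permuted tensor products of the states $\theta_{m_j}$ on $n$ qubits. Then $\mathscr A$ satisfies (A1)–(A4) and $\mathscr B$ satisfies (A1)–(A7), but $-\frac1n\log p_n(\mathscr A_n;r)$ does not converge.

*Proof.* The assumptions hold by construction, since $\theta_1=I/2$ has full rank. For $n=m_j$, testing $\theta_n$ gives

$$
p_n(\mathscr A_n;r)\le4^{-n}(64/63)^n+2^{-n}\le2^{1-n}.
$$

For $n=m_j^2$, accept the strings with at least $n/2$ ones. The Type-II error is at most $2^n64^{-n/2}=4^{-n}$. In each product generating $\mathscr A_n$, all blocks have length at most $\sqrt n$. Some collection of blocks therefore has total length between $n/2$ and $n/2+\sqrt n$. These blocks are all ones with probability at least $2^{-n/2-\sqrt n}$.

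The limit superior is thus at least $\log2$, and the limit inferior is at most $\frac12\log2$. ∎

### C. Adversarial channel discrimination

Let $\mathcal N,\mathcal M$ be finite-dimensional channels with $\mathcal M(I)>0$. In the non-adaptive setting of [22], $\mathscr A_n$ and $\mathscr B_n$ are the sets of all outputs of $\mathcal N^{\otimes n}$ and $\mathcal M^{\otimes n}$, with entangled inputs allowed. Both sequences satisfy (A1) and (A2), and $\mathscr B$ satisfies (A3). A test on the first $m$ outputs acts as a test on the first $m$ inputs, so both also satisfy (A6).

The same holds for the closures of the output sets of adaptive adversaries. There, conditioning only changes the state of the adversary's memory, which the adversary could have prepared directly.

In both settings, Theorem 12 shows that the strong converse exponent is $H_r^{*,\infty}(\mathscr A\|\mathscr B)$ at every rate. The null channel $\mathcal N$ is arbitrary, whereas the upper bound of [9] requires it to have a fixed output.

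### D. Quantum resource detection

Separable states, states with positive partial transpose, and mixtures of stabilizer states all satisfy (A1)–(A5). Theorem 9 therefore gives the strong converse exponent for detecting entanglement or magic in an arbitrary state. For entanglement, the exact exponent in [9] was obtained for maximally correlated states.

The formulas also give an explicit bound near the critical rate. Write $y^2=-\log F(\rho,\tau)$ and insert Lemma 7 into (16):

$$
sD^\infty_{1/(1-s)}(\rho\|\mathscr B)\le\Phi(\rho,s)+\max_{y\ge0}\Big\{\frac{4sy}{\sqrt\kappa}-y^2\Big\}\le sD^\infty(\rho\|\mathscr B)+\frac{4s^2}\kappa.
$$

Optimizing over $s$ gives, under (A1)–(A5),

$$
M_r(\rho\|\mathscr B)\ge\frac\kappa{16}\big(r-D^\infty(\rho\|\mathscr B)\big)^2\qquad\text{for }0\le r-D^\infty(\rho\|\mathscr B)\le\frac8\kappa.
$$

This complements the estimates of [10] below the critical rate.

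## VIII. Discussion

We have determined the strong converse exponent for i.i.d. nulls under the Brandão–Plenio axioms, and for correlated nulls under the assumptions of Theorem 12. The examples show that convexity, compactness and stability alone guarantee neither the anti-divergence formula nor the existence of a limit.

Our formulas still contain regularized divergences, and we make no claim about computing them efficiently. We do not know whether the exponent for separable states is always convex in $r$. By Corollary 14, this is equivalent to tightness of the anti-divergence at every rate. It also remains open whether closure under partial traces, which enters through (10), can be removed from Theorem 9.

## Appendix: Useful lemmas

**Lemma 17** (Li and Yao [16, Theorem 5]). *For states $\tau,\sigma$ with $\sigma>0$, and $x\in\mathbb R$,*

$$
\lim_{k\to\infty}\frac1k\log\max_{\substack{0\le A\le e^{kx}\sigma^{\otimes k}\\ \operatorname{Tr}A\le1}}F(\tau^{\otimes k},A)=\min_{0\le s\le1}s\big(x-D_{1/(1+s)}(\tau\|\sigma)\big).
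$$

The statement in [16] uses $1-\sqrt{1-F}$, which lies between $F/2$ and $F$.

**Lemma 18** ([23, Corollary 4.2.6]). *Let $\Omega\subseteq\mathbb C^N$ be open and pseudoconvex, meaning that it has a continuous plurisubharmonic exhaustion function. Every smooth $\bar\partial$-closed $(0,1)$-form on $\Omega$ equals $\bar\partial u$ for some $u\in C^\infty(\Omega)$.*

**Lemma 19** (Continuity of the holomorphic functional calculus [24, Section III.4]). *Let $a_1,\dots,a_N$ belong to a commutative unital complex Banach algebra. Let $U\subseteq\mathbb C^N$ be an open set containing their joint spectrum, that is, all points $(\varphi(a_1),\dots,\varphi(a_N))$ with $\varphi$ a character. There is a constant $C$ such that $\|P(a_1,\dots,a_N)\|\le C\sup_U|P|$ for every polynomial $P$.*
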